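# Half of the Optimum Survives: A Tight Analysis of Randomized Distributed Greedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RandGreeDi algorithm of Barbosa, Ene, Nguyễn and Ward splits a dataset at random among $m$ machines, runs the greedy algorithm on each, and solves the problem again on the union of the outputs. Its known guarantee for monotone submodular maximization under a cardinality constraint $k$ is $0.316$, and reflects a separate loss in each round. We show that the two losses need not accumulate. With the first round unchanged, a polynomial-time second round achieves $1/2-o(1)$ as $m,k\to\infty$, which is optimal even with unlimited computation. For the unmodified algorithm we prove a guarantee of $0.395$ for all $m$ and $k$, and $3/7-o(1)$ in the limit. For matroid constraints, the best limiting ratio lies between $7/16$ and $2\sqrt3-3<1/2$.

## 1 Introduction

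Let $f:2^V\to\mathbb R_{\ge0}$ be monotone and *submodular*, so that the marginal value $f(e\mid X)=f(X\cup\{e\})-f(X)$ is non-negative and can only shrink as $X$ grows. Many summarization and clustering tasks ask for a set of at most $k$ elements maximizing such a function, over a ground set too large for one machine.

A standard method is RandGreeDi [1]. Each element goes to one of $m$ machines, independently and uniformly. Machine $i$ runs the greedy algorithm on its share $V_i$ and reports the result $S_i$. A second algorithm, Alg, then selects a feasible subset of $S=\bigcup_iS_i$, and the best solution seen is returned. If Greedy and Alg have approximation ratios $\alpha$ and $\beta$, the expected ratio is at least $\alpha\beta/(\alpha+\beta)$ [1].

This bound treats the second round as a fresh worst-case instance. But $S$ is a union of greedy solutions on random samples, which suggests a question. *What is the best possible second round for RandGreeDi, and does requiring it to be efficient cost anything?* For a cardinality constraint, we show that the best ratio tends to $1/2$ and that efficiency asymptotically costs nothing.

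### 1.1 Background and Related Work

The two-round greedy scheme is due to Mirzasoleiman et al. [8]. For a cardinality constraint $\alpha=1-1/e$ [9], so [1] gives $(1-1/e)/2\approx0.316$ in polynomial time, and $(e-1)/(2e-1)\approx0.387$ with an exact second round. Mirrokni and Zadimoghaddam [7] studied the same first round as a *randomized composable core-set* of size $k$ and multiplicity one. They obtained $0.27$ and $1/3$, respectively, and observed that this core-set cannot beat $1/2$.

Better two-round ratios have been obtained by changing the first round. Copying each element to many machines gives $1/2-\varepsilon$ [2], and $0.545$ if the machines also report more than $k$ elements [7]. Liu and Vondrák [6] obtain $1/2-\varepsilon$ with a thresholding algorithm that broadcasts a common sample and collects $O(\varepsilon^{-1}mk\log k)$ elements, for $m=\sqrt{|V|/k}$. In RandGreeDi the machines share no data and report at most $mk$ elements in total. We know of no earlier improvement on the bounds of [1] in this setting.

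We borrow several ideas. Completing part of a first-round solution greedily comes from the duplication-based algorithms of [2, 7]. Splitting the optimal value into telescoping marginals is also done in [7]. Logarithmic bounds like Lemma 1 appear in submodular maximization with costs [5].

### 1.2 Our Contribution

Our main result, Theorem 9, is that greedily completing every prefix of every $S_i$ gives a $(1/2-o(1))$-approximation. This matches the upper bound of [7]. It therefore determines both the asymptotic quality of the greedy core-set and how much of that quality can be extracted efficiently.

| Constraint | Second round | Guarantee in [1] | New guarantee | Upper bound |
|---|---|---|---|---|
| cardinality | polynomial time | $0.316$ | $\mathbf{1/2}$ | $1/2$ [7] |
| cardinality | exact | $0.387$ | $\mathbf{1/2}$ | $1/2$ [7] |
| cardinality | Greedy | $0.316$ | $3/7$ (always $\ge0.395$) | $1/2$ [7] |
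| matroid | exact | $1/3$ | $7/16$ | $2\sqrt3-3\approx0.464$ (new) |

*Table 1: Expected approximation ratios of RandGreeDi, up to terms that vanish as $m,k\to\infty$.*

The analysis centers on the optimal elements that a given machine would have selected, but that were placed elsewhere and discarded. Each optimal element has this fate with probability at most $1/4$. Section 3 shows that Greedy recovers half the value of all the others. Section 4 pays for the discarded elements too, using the large gains that Greedy must make in order to reject a valuable element.

We do not know whether the lower-order loss in Theorem 9 is necessary, and the last two rows of the table are not known to be tight.

### 1.3 Preliminaries

**Notation.** We assume without loss of generality that $f(\emptyset)=0$, that $m,k\ge2$, and that an optimal set $\mathrm{OPT}$ has positive value. Until Section 5 the constraint is a cardinality constraint and $|\mathrm{OPT}|=k$. Let $M=\min\{m,k\}$, $y^+=\max\{y,0\}$ and $\ln^+y=\ln\max\{y,1\}$. Unqualified sums over $o$ range over $\mathrm{OPT}$.

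**Greedy and rejection.** Greedy repeatedly adds a feasible element of largest marginal value, breaking ties by a fixed order, until no element can be added. Let $G^t(A)$ consist of its first $t$ choices on input $A$, or all of them if there are fewer. The gains $s_t=f(G^t(A))-f(G^{t-1}(A))$ are non-increasing.

We say that $A$ *accepts* $o$ if $o\in\mathrm{Greedy}(A\cup\{o\})$, and *rejects* $o$ otherwise. This depends only on $A\setminus\{o\}$. Adding a rejected element does not change the run. So, with the conventions $s_0=\infty$ and $s_{k+1}=s_k$,
$$f(o\mid G^t(A))\le s_{t+1}\qquad\text{if $A$ rejects $o$ and } 0\le t\le k. \tag{1}$$
As in [1], $p_o$ is the probability that $V_1$ accepts $o$. We put $q_o=1-p_o$.

**Residual weights.** Order $\mathrm{OPT}$ arbitrarily, and define
$$w_X(o)=f(o\mid X\cup\mathrm{OPT}_{<o}),\qquad u_o=w_\emptyset(o).$$
Then $w_X(o)$ is non-increasing in $X$ and at most $f(o\mid X)$. For $B\subseteq\mathrm{OPT}$, submodularity gives
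$$\sum_{o\in B}w_X(o)\le f(X\cup B)-f(X),\quad\text{with equality for }B=\mathrm{OPT}. \tag{2}$$
For $X\subseteq X'$ we also have
$$\sum_{o\in B}\big(w_X(o)-w_{X'}(o)\big)\le f(X')-f(X). \tag{3}$$
Indeed, the terms are non-negative, and the case $B=\mathrm{OPT}$ follows from (2) and monotonicity.

## 2 Greedy on a Random Partition

We first record what Greedy gains while it drives residual weights down to a threshold $\theta>0$. Define
$$\psi_\theta(y)=\max_{x\ge0}\big[y(1-e^{-x})-\theta x\big]=(y-\theta)^+-\theta\ln^+(y/\theta). \tag{4}$$

**Lemma 1.** *Let $X_0\subseteq\dots\subseteq X_n$ have gains $\gamma_j=f(X_j)-f(X_{j-1})$ with $\gamma_1\ge\dots\ge\gamma_n\ge\theta$. Suppose that every $o\in B\subseteq\mathrm{OPT}$ satisfies $w_{X_j}(o)\le\gamma_{j+1}$ for $j<n$, and $w_{X_n}(o)\le\theta$. Then*
$$f(X_n)-f(X_0)\ge n\theta+\sum_{o\in B}\psi_\theta(w_{X_0}(o)).$$

*Proof.* Let $y\ge\theta$. After the steps with gain greater than $y$, every residual weight in $B$ is at most $y$. By (3),
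$$\sum_{j:\gamma_j>y}\gamma_j\ge\sum_{o\in B}(w_{X_0}(o)-y)^+.$$
Multiply by $\theta/y^2$ and integrate over $y\in[\theta,\infty)$. The left side becomes $\sum_j(\gamma_j-\theta)$, and the right side becomes $\sum_{o\in B}\psi_\theta(w_{X_0}(o))$. ∎

**Corollary 2.** *Let $X\subseteq S$, and let $x_o\ge0$ satisfy $|X|+\sum_{o\in S\cap\mathrm{OPT}}x_o\le k$. Then Greedy on $S$, started from $X$, reaches value at least*
$$f(X)+\sum_{o\in S\cap\mathrm{OPT}}w_X(o)(1-e^{-x_o}).$$

*Proof.* The case $|X|=k$ is trivial. If Greedy exhausts $S$ or its last gain is zero, all residual weights in $S\cap\mathrm{OPT}$ vanish, and (3) applies. Otherwise use Lemma 1 with $\theta$ equal to the last gain, followed by (4). ∎

Next we bound the dependence between machines. Let $\hat p_o$ be the fraction of indices $i$ for which $V_i$ accepts $o$. It is determined by the placement of $V\setminus\{o\}$. Since $o\in S$ exactly when its own machine accepts it,
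$$\Pr[o\in S\mid\text{placement of }V\setminus\{o\}]=\hat p_o. \tag{5}$$
Put $\xi_o=\mathbf 1[o\in S]-p_o$.

**Lemma 3.** *(a) For every $\varphi:2^V\to\mathbb R$, the variance of $\frac1m\sum_i\varphi(V_i)$ is at most $\frac2m\operatorname{Var}\varphi(V_1)$.*

*(b) If $\varphi_o:2^V\to[0,b_o]$ and $Z=\sum_o\xi_o\varphi_o(V_1)$, then*
$$|\mathbb EZ|\le\frac3{\sqrt m}\sum_ob_o,\qquad \mathbb EZ^2\le\Big(1+\frac{9k}m\Big)\sum_ob_o^2.$$

*Proof.* Part (a) is the usual tensorization argument [10]. The functions
$$\chi_B(A)=\prod_{e\in B}\frac{m\mathbf 1[e\in A]-1}{\sqrt{m-1}}\qquad(B\subseteq V)$$
form an orthonormal basis for the distribution of $V_1$. Moreover, $\mathbb E[\chi_B(V_1)\chi_{B'}(V_2)]$ equals $(-1/(m-1))^{|B|}$ if $B=B'$, and zero otherwise. Hence $\operatorname{Cov}(\varphi(V_1),\varphi(V_2))\le\operatorname{Var}\varphi(V_1)/(m-1)$, which gives (a). In particular,
$$\mathbb E(\hat p_o-p_o)^2\le 1/(2m). \tag{6}$$

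For (b), let $a_o(A)=\mathbf 1[A\text{ accepts }o]-p_o$. Condition on the parts $U_1,\dots,U_m$ of $V\setminus\{o\}$, and let $i$ be the machine of $o$. Unless $i=1$, we have $\xi_o\varphi_o(V_1)=a_o(U_i)\varphi_o(U_1)$. Therefore
$$|\mathbb E[\xi_o\varphi_o(V_1)]|\le b_o\big(\mathbb E|\hat p_o-p_o|+2/m\big)\le3b_o/\sqrt m.$$

For $o\ne o'$, condition instead on the parts $U_1,\dots,U_m$ of $V\setminus\{o,o'\}$, and let $i,i'$ be the machines of $o,o'$. With probability at least $1-3/m$ the indices $1,i,i'$ are distinct. The $(o,o')$ term of $Z^2$ is then $a_o(U_i)a_{o'}(U_{i'})\varphi_o(U_1)\varphi_{o'}(U_1)$. The indices $i,i'$ are independent, and the average of $a_o(U_i)$ over $i$ is within $1/m$ of $\hat p_o-p_o$. By (6) and Cauchy–Schwarz, this term has expectation at most
$$b_ob_{o'}\Big(\frac6m+\Big(\frac1{\sqrt{2m}}+\frac1m\Big)^2\Big)\le\frac{9b_ob_{o'}}m.$$
Add the diagonal terms and use $(\sum_o b_o)^2\le k\sum_o b_o^2$. ∎

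## 3 Greedy in Both Rounds

**Algorithm.** This section concerns RandGreeDi exactly as in [1], with $T=\mathrm{Greedy}(S)$. It returns a solution of value $W=\max\{f(T),f(S_1),\dots,f(S_m)\}$.

**Analysis.** We compare step $j$ of the second round with step $j$ of the first.

**Lemma 4.** *Fix a machine $i$. If each element of $X\subseteq\mathrm{OPT}$ lies in $S$ or is rejected by $V_i$, then $f(X)\le(1+|X|/k)W$.*

*Proof.* Let $T^j=G^j(S)$ have gains $r_j$, and let $S_i^j=G^j(V_i)$ have gains $s_j$. Fix $0\le j<k$. Every element of $S$ has marginal value at most $r_{j+1}$ with respect to $T^j$. Together with (1), this gives
$$f(X)\le f(T^j\cup S_i^j\cup X)\le f(T^j)+(j+|X\cap S|)\,r_{j+1}+|X\setminus S|\,s_{j+1}.$$
In $\sum_{j=0}^{k-1}(f(T^j)+jr_{j+1})$, each $r_t$ has coefficient $(k-t)+(t-1)=k-1$. Summing over $j$ thus yields
$$kf(X)\le(k-1+|X\cap S|)f(T)+|X\setminus S|f(S_i)\le(k+|X|)W.\qquad∎$$

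**Theorem 5.** *With Greedy in both rounds, RandGreeDi has expected approximation ratio at least $81/205>0.395$, and at least $3/7-O(M^{-1/2})$.*

*Proof.* Scale $f$ so that $f(\mathrm{OPT})=1$. Let $d_o=\mathbf 1[o\notin S]\,\hat p_o$ be the fraction of machines for which $o$ is not eligible in Lemma 4. Apply that lemma to the eligible elements with $u_o>W/k$, use (2), and average over the machines. We obtain
$$\sum_o(1-d_o)(u_o-W/k)^+\le W. \tag{7}$$
By (5), $\mathbb Ed_o=\mathbb E[\hat p_o(1-\hat p_o)]\le1/4$ and $\mathbb Ed_o^2=\mathbb E[\hat p_o^2(1-\hat p_o)]\le4/27$.

For the first bound, let $\theta$ solve $\sum_o(u_o-\theta/k)^+=\theta$, and put
$$\Delta=\sum_od_o(u_o-\theta/k)^+,\qquad\bar d=\frac1k\sum_od_o.$$
Then $\mathbb E\Delta\le\theta/4$, and $\mathbb E[\bar d\Delta]\le4\theta/27$ by Cauchy–Schwarz. We always have $W\ge\theta-\Delta$: this is trivial if $W\ge\theta$, and follows from (7) otherwise. Hence $\theta\le\frac43\mathbb EW$. Dropping the positive parts in (7) gives
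$$2W\ge1-\sum_od_o(u_o-W/k)\ge1-\Delta-\bar d(\theta-W)\ge1-\Delta-\bar d\Delta.$$
So $2\mathbb EW\ge1-\frac{43}{108}\theta\ge1-\frac{43}{81}\mathbb EW$, that is, $\mathbb EW\ge81/205$.

For the second bound, put $\mu=\mathbb EW$, $X=\{o:u_o>\mu/k\}$ and $N=\sum_{o\in X}(1-d_o)$. By (7),
$$W\ge\sum_{o\in X}(1-d_o)(u_o-\mu/k)-(W-\mu)N/k.$$
Taking expectations gives $\mu\ge\frac34(1-\mu)-\operatorname{Cov}(W,N)/k$. Now
$$d_o=p_oq_o-p_o\xi_o+\mathbf 1[o\notin S](\hat p_o-p_o).$$
By Lemma 3(b) and (6), the expected distance from $N$ to the constant $\sum_{o\in X}(1-p_oq_o)$ is $O(k/\sqrt M)$. Since $|W-\mu|\le1$, the same bound holds for the covariance. ∎

## 4 An Optimal Second Round

**Algorithm.** The first round is unchanged, and each $S_i$ is listed in the order of selection. For every $i$ and every $0\le t\le|S_i|$, the last machine starts from the first $t$ elements of $S_i$ and continues Greedy on $S$. It returns the best solution found. We call this second round Resume and denote its value by $W$. It makes $O(m^2k^3)$ function evaluations. The empty and full prefixes show that it also satisfies Theorem 5.

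**Analysis.** We associate with each possible input $A$ of a machine a *plan*: a prefix length $t$, and a number $x_o$ of steps to devote to $o$ if it reaches the last machine. We show that a non-negligible fraction of plans are worth almost $f(\mathrm{OPT})/2$, and then that Resume realizes this value.

Fix $\varepsilon\in(0,1]$. Scaling $f$ does not affect the $p_o$, so we may assume that
$$f(\mathrm{OPT})=2Y,\qquad\text{where }Y=\sum_o(1-p_o/5)\in[4k/5,k].$$
Given $A$, consider pairs $(t,\theta)$ with $s_{t+1}\le\theta\le s_t$ and $\theta\ge\varepsilon$. For such a pair, put
$$w_o=w_{G^t(A)}(o),\qquad x_o=\ln^+(2w_o/\theta),\qquad N=t+\sum_op_ox_o.$$
Start with $t=0$ and $\theta$ so large that $N=0$. Lower $\theta$ continuously, increasing $t$ by one whenever $\theta=s_{t+1}$. Stop as soon as $N\ge k$ or $\theta=\varepsilon$; this happens at the latest when $t=k$. The cost $N$ is continuous in $\theta$ and rises by at most one when $t$ increases. The final pair therefore satisfies
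$$N\le k+1,\qquad\theta N\ge\theta k-\varepsilon k. \tag{8}$$
This pair defines the plan of $A$. Since $w_o(1-e^{-x_o})=(w_o-\theta/2)^+$, we define its value as
$$\operatorname{val}(A)=f(G^t(A))+\sum_op_o(w_o-\theta/2)^+.$$

**Lemma 6.** *Let $\rho_o=\psi_\theta(u_o)$ if $A$ rejects $o$, and $\rho_o=p_o\psi_\theta(w_o)$ otherwise. Then*
$$\operatorname{val}(A)\ge2Y-\sum_o(q_ow_o+p_o\theta/2), \tag{9}$$
$$\operatorname{val}(A)\ge\theta Y+\sum_o\rho_o-\varepsilon k. \tag{10}$$

*Proof.* By (2), $f(G^t(A))\ge2Y-\sum_ow_o$, which gives (9).

By (1) and Lemma 1, $f(G^t(A))\ge t\theta+\sum_{o\text{ rejected}}\psi_\theta(u_o)$. We also have
$$(w_o-\theta/2)^+-\theta x_o-\psi_\theta(w_o)\ge-(\ln2-\tfrac12)\theta\ge-\theta/5.$$
Indeed, as a function of $w_o$, the left side is zero on $[0,\theta/2]$, decreases on $[\theta/2,\theta]$, and equals $-(\ln2-\frac12)\theta$ afterwards. Hence $\operatorname{val}(A)\ge\theta N-\frac\theta5\sum_op_o+\sum_o\rho_o$, and (8) gives (10). ∎

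The threshold $\theta$ varies between machines and is correlated with the elements they accept, so we cannot simply average these bounds. We need to balance the loss on accepting machines against the credit on rejecting machines, whatever their thresholds. The following inequality, proved in Appendix A, does this.

**Lemma 7.** *For $p\in[0,1]$, $q=1-p$ and $z\ge0$, let $h(z)=z-\ln(1+z)$ and*
$$\begin{aligned}L_1(z)&=3qz-0.9p-2p\,h(z), & C_1(z)&=0.9p+2h(z),\\ L_0(z)&=3q(1+z)-(1-p/5)-2pz,\quad & C_0(z)&=1-p/5+2z.\end{aligned}$$
*Then $L=\max\{L_1,\frac25L_0\}$ and $C=\min\{C_1,\frac25C_0\}$ satisfy $pL(z)\le qC(z)$.*

Call $A$ *good* if $\operatorname{val}(A)\ge Y-\varepsilon k$.

**Lemma 8.** *The set $V_1$ is good with probability at least $\varepsilon/4$.*

*Proof.* If the plan of $A$ has $\theta\ge1$, then $A$ is good by (10). Suppose that $\theta<1$. Adding three times (9) to twice (10) gives
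$$5(Y-\operatorname{val}(A))\le2\varepsilon k+\sum_o\delta_o, \tag{11}$$
where
$$\delta_o=3q_ow_o+\tfrac32p_o\theta-(1+2\theta)(1-p_o/5)-2\rho_o.$$
For $y\ge0$ and $z=(y-1)^+$, taking $x=\ln(1+z)$ in (4) shows that
$$\psi_\theta(y)\ge\theta h(z)+(1-\theta)z. \tag{12}$$

Use the functions of Lemma 7 with $p=p_o$, and define
$$z_o=(u_o-1)^+,\qquad\ell_o=\max_{0\le z\le z_o}L(z),\qquad c_o=C(z_o).$$
These numbers do not depend on $A$. Since $C$ is increasing, Lemma 7 gives $p_o\ell_o\le q_oc_o$.

Put $\omega=\theta+\frac52(1-\theta)\in[1,\frac52]$. If $A$ rejects $o$, then $w_o\le\theta$ by (1), and (12) gives
$$\delta_o\le-\theta C_1(z_o)-(1-\theta)C_0(z_o)\le-\omega c_o.$$
If $A$ accepts $o$, let $z=(w_o-1)^+\le z_o$. Then $w_o\le1+z$, and (12) gives
$$\delta_o\le\theta L_1(z)+(1-\theta)L_0(z)\le\omega\ell_o.$$
Thus $\sum_o\delta_o\le\omega\Gamma(A)$, where for every $A\subseteq V$ we define
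$$\Gamma(A)=\sum_{o\text{ accepted by }A}\ell_o-\sum_{o\text{ rejected by }A}c_o.$$
By (11) and the first case, every $A$ with $\Gamma(A)<\varepsilon k$ is good.

Finally, $\mathbb E\Gamma(V_1)=\sum_o(p_o\ell_o-q_oc_o)\le0$. Since $\ell_o\ge L_1(0)\ge-1$ and $c_o\le1+u_o$, we always have $\Gamma\ge-k-2Y\ge-3k$. Markov's inequality for $\Gamma+3k$ gives $\Pr[\Gamma(V_1)<\varepsilon k]\ge\varepsilon/(3+\varepsilon)\ge\varepsilon/4$. ∎

**Theorem 9.** *For every monotone submodular function and cardinality constraint $k$, RandGreeDi with second round Resume satisfies*
$$\mathbb EW\ge\Big(\frac12-O\big(\min\{m,k\}^{-1/4}\big)\Big)f(\mathrm{OPT}),$$
*with an absolute implied constant. No second round, even with unlimited computation, guarantees a ratio above $\frac12+O(\frac1m+\frac1k)$.*

*Proof.* The upper bound is shown in Appendix B. For the lower bound, take $\varepsilon=M^{-1/4}$, consider the plan of $V_1$, and put
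$$Z=\sum_o\xi_ox_o,\qquad Z'=\sum_o\xi_ow_o(1-e^{-x_o}).$$
The realized cost of the plan is $t+\sum_{o\in S\cap\mathrm{OPT}}x_o=N+Z$.

We first shrink the plan to fit the budget. Let $\eta=(k-1)/\max\{k-1,N+Z\}$. Corollary 2 applies to the prefix $G^{\lceil\eta t\rceil}(V_1)$ and the numbers $\eta x_o$. This prefix has value at least $\eta f(G^t(V_1))$, because gains are non-increasing, and its residual weights are at least $w_o$. Also $1-e^{-\eta x}\ge\eta(1-e^{-x})$. Hence $W\ge\eta(\operatorname{val}(V_1)+Z')$. Using $W\le f(\mathrm{OPT})$ and (8), we get
$$W\ge\operatorname{val}(V_1)+Z'-\frac{2+|Z|}{k-1}f(\mathrm{OPT}). \tag{13}$$

Let $I_i$ indicate that $V_i$ is good, and let $\pi=\mathbb EI_1\ge\varepsilon/4$. Lemma 3(b), applied to $I_1Z'$ with $b_o=u_o$, gives
$$\big|\mathbb E[Z'\mid I_1=1]\big|\le\frac{3f(\mathrm{OPT})}{\pi\sqrt m}=O(\varepsilon)f(\mathrm{OPT}).$$
Since $\ln^+y\le\sqrt y$ and $\theta\ge\varepsilon$, we have $x_o^2\le2u_o/\varepsilon$. Lemma 3(b) then gives $\mathbb EZ^2\le40k^2/(M\varepsilon)$, so
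$$\mathbb E\big[|Z|\ \big|\ I_1=1\big]\le\sqrt{\mathbb EZ^2/\pi}=O(\varepsilon k).$$
As $k\le f(\mathrm{OPT})$, inequality (13) yields $\mathbb E[W\mid I_1=1]\ge(\frac12-O(\varepsilon))f(\mathrm{OPT})$.

It remains to remove the conditioning. The value $W$ is invariant under relabeling the machines, so $\mathbb E[WI_1]=\mathbb E[W\bar I]$ for $\bar I=\frac1m\sum_iI_i$. By Lemma 3(a),
$$\big|\mathbb E[W\mid I_1=1]-\mathbb EW\big|=\frac{|\mathbb E[W(\bar I-\pi)]|}\pi\le\sqrt{\frac2{\pi m}}\,f(\mathrm{OPT})=O(\varepsilon)f(\mathrm{OPT}).\qquad∎$$

## 5 Matroid Constraints

**Algorithm.** Now the feasible sets are the independent sets of a matroid, and the second round is exact. Thus $W$ is the largest value of an independent subset of $S$.

**Analysis.** We refine the classical charging argument [4]. Let $G=\mathrm{Greedy}(A)$ have prefixes $G^j$ and gains $s_j$. For $o\in\mathrm{OPT}$, let $j(o)$ be the least $j$ such that $G^j\cup\mathrm{OPT}_{<o}$ spans $o$. If there is none, put $j(o)=\infty$ and $s_\infty=0$. Define
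$$z_A(o)=(w_G(o)-s_{j(o)})^+\le u_o.$$

**Lemma 10.** *If $A$ rejects $o$, or if $o\in A$, then $z_A(o)=0$. Moreover, for every machine $i$,*
$$W\ge\tfrac12f(\mathrm{OPT})+\sum_oz_{V_i}(o)\big(\mathbf 1[o\in S]-\tfrac12\big).$$

*Proof.* If $A$ rejects $o$, then $G$ spans $o$. Let $G^j$ be the first prefix that does, so that $j\ge j(o)$. The element $o$ was feasible at step $j$, and hence $w_G(o)\le s_j\le s_{j(o)}$. If $o\in A$ is accepted, then $o\in G$ and $w_G(o)=0$. This proves the first claim.

Now let $A=V_i$. The number of $o$ with $j(o)\le j$ is $|\mathrm{OPT}|+j-\operatorname{rank}(G^j\cup\mathrm{OPT})\le j$. Since the gains are non-increasing, $\sum_os_{j(o)}\le f(G)$. By (2),
$$f(\mathrm{OPT})\le2f(G)+\sum_oz_A(o). \tag{14}$$

The set $R=\{o\in S\cap\mathrm{OPT}:z_A(o)>0\}$ is independent and disjoint from $G$. Add the elements of $G$ to it in order, skipping those that would create a circuit. The number skipped among the first $j$ is $|R|+j-\operatorname{rank}(G^j\cup R)$. This equals the number of $o\in R$ spanned by $G^j\cup R_{<o}$, and each such $o$ has $j(o)\le j$. The skipped gains therefore total at most $\sum_{o\in R}s_{j(o)}$. By submodularity and (2), the resulting independent set shows that
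$$W\ge f(G)-\sum_{o\in R}s_{j(o)}+\sum_{o\in R}w_G(o)=f(G)+\sum_{o\in S\cap\mathrm{OPT}}z_A(o).$$
Substituting the bound on $f(G)$ from (14) completes the proof. ∎

**Theorem 11.** *Under any matroid constraint,*
$$\mathbb EW\ge\Big(\frac12-\frac{(1+1/m)^2}{16}\Big)f(\mathrm{OPT}).$$
*No second round guarantees a ratio above $2\sqrt3-3+1/m$, even for weighted coverage functions and partition matroids.*

*Proof.* Average Lemma 10 over the machines. Fix $o$ and condition on the parts $U_1,\dots,U_m$ of $V\setminus\{o\}$. The machine receiving $o$ contributes zero, and every other machine $i$ has $z_{V_i}(o)=z_{U_i}(o)$. This number is positive only if $U_i$ accepts $o$, so $\bar z=\frac1m\sum_iz_{U_i}(o)$ is at most $\hat p_ou_o$. The conditional expectation of the term for $o$ is
$$\frac1{m^2}\sum_iz_{U_i}(o)\sum_{i'\ne i}\big(\mathbf 1[U_{i'}\text{ accepts }o]-\tfrac12\big)=\bar z\Big(\hat p_o-\frac{1+1/m}2\Big)\ge-\frac{(1+1/m)^2}{16}u_o.$$
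Summing over $o$ gives the lower bound. The upper bound is shown in Appendix B. ∎

## A Proof of Lemma 7

For $0\le\lambda<1$, the maximum of $\lambda z-h(z)$ over $z\ge0$ is $\lambda+(1-\lambda)\ln(1-\lambda)\le\lambda^2$. Thus
$$h(z)\ge\lambda z-\lambda^2. \tag{15}$$
The lemma is trivial for $p=0$. Otherwise put $a=pq\le1/4$, and note that $q+p^2=1-a$. There are four inequalities to check.

**Case $pL_1\le qC_1$.** This reads $3az\le0.9p+2(1-a)h(z)$. Apply (15) with $\lambda=\frac{3a}{2(1-a)}\le2a$. It then suffices that $3a\lambda\le0.9p$. Since $pq^2\le4/27$, we have $3a\lambda\le6p\cdot pq^2\le\frac89p$.

**Case $pL_0\le qC_0$.** This reads $3a+3az\le1-p/5+2(1-a)z$. It holds because $3a\le3/4$, while $1-p/5\ge4/5$ and $2(1-a)\ge3/2$.

**Case $\frac25pL_0\le qC_1$.** The left side is at most $0.8pq-0.32p^2+1.2pqz$. By (15) with $\lambda=0.6p$, the right side is at least $0.9pq+1.2pqz-0.72p^2q$. The second expression minus the first is $p(0.72p^2-0.5p+0.1)$, and this quadratic has negative discriminant.

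**Case $pL_1\le\frac25qC_0$.** Put $r=q/p$ and $\lambda=1.1r-0.4r^2\le121/160$. After division by $p^2$, the inequality reads
$$2(\lambda z-h(z))\le0.9+0.4r(r+0.8).$$
It is clear if $\lambda\le0$. Otherwise (15) bounds the left side by $2\lambda^2$. If $r\le0.6$, then $2\lambda^2\le2(0.66)^2<0.9$. If $r>0.6$, then $2\lambda^2<1.15$ and the right side exceeds $1.23$. ∎

## B Hard Instances

Both examples bound the value of every feasible subset of $S$, that is, the quality of the outputs as composable core-sets [3, 7]. They therefore apply to every second round.

**Cardinality constraints.** This upper bound is due to [7]; we include an example for completeness. Let $H$ and $P$ be disjoint sets of $k$ and $k-1$ points, and let $f$ count covered points. The ground set consists of the set $H$, the singletons of $P$, and $n$ copies of each singleton of $H$. Ties favor the copies. The optimal value is $2k-1$.

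As $n\to\infty$, with probability tending to one every machine receives a copy of every singleton of $H$. A machine that does not hold the set $H$ then spends all $k$ steps on copies. The machine holding $H$ receives $(k-1)/m$ singletons of $P$ in expectation. Hence $\mathbb Ef(S)\le k+(k-1)/m+o(1)$, and the ratio is at most $\frac12+O(\frac1m+\frac1k)$.

**Matroid constraints.** Let $q=\sqrt3-1$. Weight the points of $\{0,1\}^n$ by the product measure in which each coordinate is $1$ with probability $q$. Add one more point $*$ of weight $q$. Let $f$ be the covered weight. The partition matroid allows one set from each of the following parts.

- One part contains $\{*\}$ and the sets $g_a=\{x:x_a=1\}$ for $a=1,\dots,n$.
- For each $x\in\{0,1\}^n$, one part contains $\{x\}$ and $n^2$ copies of the empty set.

Ties favor the $g_a$ over $\{*\}$, and empty sets over singletons. The singletons together are feasible and have value $1+q$.

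Fix $m$ and let $n\to\infty$. With probability tending to one, every machine receives some $g_a$ and, for every $x$, an empty set from the part of $x$. Machine $i$ then first selects a set $g_{a(i)}$, which blocks $\{*\}$. The indices $a(i)$ are distinct and depend only on the placement of the $g_a$. The machine next selects those of its singletons $\{x\}$ with $x_{a(i)}=0$, and fills the other parts with empty sets.

A feasible subset of $S$ contains at most one set $g_{a(j)}$, so its value is at most $q+\max_jX_j$. Here $X_j$ is the weight of the points $x$ with $x_{a(j)}=x_{a(i)}=0$, where $i$ is the machine holding $\{x\}$. Given the placement of the $g_a$, each $X_j$ is a sum of independent terms, with mean at most $(1-q)^2+1/m$ and variance at most $q^n$. The expected ratio is therefore at most
$$\frac{q+(1-q)^2}{1+q}+\frac1m+o(1)=2\sqrt3-3+\frac1m+o(1).\qquad∎$$
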